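# The Exact Trade-off between Regret and Compensation in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the known-compensation multi-armed bandit (KCMAB) problem of Wang and Huang, short-term players prefer the arm with the best empirical mean, and a controller must pay them the difference to pull any other arm. We determine the trade-off between regret and compensation exactly, to first order, for any fixed number of Bernoulli arms. Let the means have a continuous prior density, and let $A\log^2T$ be Lai's optimal regret. For regret targets $R$ between this optimum and $o(T)$, the least expected compensation is
$$(1+o(1))\,f\!\left(\frac{R}{A\log^2T}\right)A\log^2\frac TR .$$
The function $f$ is given explicitly by chi-square distributions and decreases from $1$ to $1/2$. It depends on neither the prior nor the number of arms. In particular, a budget of $\frac12A\log^2T$ is the sharp threshold between polynomial and polylogarithmic regret. Without a prior, the same curve describes what is achievable relative to the Lai–Robbins bound when the two best arms are close. One simple prior-free algorithm approaches every point of the curve.

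## 1 Introduction

In a stochastic multi-armed bandit, a controller pulls one of $N$ arms in each of $T$ time slots. Its regret is the expected reward lost relative to the best arm. Keeping the regret small requires many pulls of arms that look inferior.

In many applications these pulls are made by other people. An online shop learns about products through customers, who prefer the best current rating and buy something else only at a discount. Wang and Huang [15] formalized this as the KCMAB problem. They gave algorithms with $O(\log T)$ regret and compensation, and a compensation lower bound of the same order. They identified the best trade-off between the two quantities as the main challenge and observed a trade-off in experiments. Order bounds do not describe it. They do not say how much money a little extra regret can save, or how much regret a given budget forces.

The trade-off arises because the price of a pull changes over time. Suppose two products are almost equally good, and the first has many reviews while the second has few. The second rating fluctuates around the first. Whenever it is lower, the first product can be sampled for free. If the first product later proves to be the worse one, these are the samples that the controller would otherwise have had to buy. However, it must take them before it knows how many it needs, and the surplus is extra regret. We solve this timing problem and show that no policy can save more by any other means.

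### 1.1 Related works

Frazier et al. [4] introduced payments for exploration with Bayesian players and discounted rewards. They found the worst-case trade-off between fractions of the optimal reward, using policies that mix myopic and paid pulls. Han et al. [5] extended this to players who value money differently. These results do not resolve the scale of regret, which is a vanishing fraction of the reward. Mansour et al. [10] use information asymmetry in place of money, and Banihashem et al. [2] study how unpaid myopic players fail.

The closest work is [15]. Its lower bound for a known horizon treats instances with a large gap, and controls how far adaptive stopping can depress the best arm's rating. Later papers obtain order bounds under biased feedback [9], linear rewards [14] and Lipschitz rewards [3]. We know of no earlier determination of the joint frontier of regret and compensation.

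Without payments, the optimal regret constants are due to Lai and Robbins [8] for fixed instances and to Lai [7] for priors. We also borrow several tools:

- Our algorithm combines the test used in DMED [6] with the threshold $\log(H/n)$ of [7] and [1]. Lemma 4 is a peeling bound of the kind used in [11].
- The charging of payments on the best arm to the other arms comes from [15].
- The martingale in our lower bound is a Bernoulli version of the two-population statistic of Robbins and Siegmund [12].
- The chi-square law of a last crossing time is due to Robbins, Siegmund and Wendel [13].

### 1.2 Our contributions

1. We prove a sharp lower bound on every weighted sum of regret and compensation, with and without a prior (Theorems 1 and 2). It covers policies that know the horizon and deliberately leave ratings at favorable values.

2. We give a matching algorithm (Theorem 3). Its new rule is to postpone each payment until the top-rated arm has been pulled sufficiently often.

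3. We obtain the exact trade-off from optimal regret to barely sublinear regret (Theorem 4). A regret-optimal policy must pay at least as much as its regret, to first order. Accepting 1% more regret saves about 11.5% of the compensation. No polylogarithmic regret target saves more than half.

## 2 Model and notations

There are $N\ge2$ Bernoulli arms with means $\mu\in[0,1]^N$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. The number $N$ is fixed. Policies may be randomized and may depend on $T$.

The first $N$ slots pull each arm once, without payment. Afterwards arm $i$ has a *count* $N_i$, its number of pulls so far, and a *rating* $\hat\mu_i$, its empirical mean. As in [15], pulling arm $i$ requires compensation $\max_j\hat\mu_j-\hat\mu_i$. The pull is *paid* if this is positive, and it is *at count $n$* if $N_i=n$ just before it. We draw all rewards in advance and write $\hat\mu_{i,n}$ for the mean of the first $n$ rewards of arm $i$.

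Let $N_i(T)$ be the final count. The regret is $Reg_\mu(T)=\sum_i\Delta_i\mathbb E[N_i(T)]$, and $Com_\mu(T)$ is the expected total compensation. We write $KL$ for the Bernoulli divergence, $\sigma(m)^2=m(1-m)$ and $\log_+=\max\{\log,0\}$.

**Evaluation with a prior.** Let $\varphi$ be a continuous probability density on $[0,1]^N$. Let $Reg(T)$ and $Com(T)$ be the averages of $Reg_\mu(T)$ and $Com_\mu(T)$ under $\varphi$. The players still use ratings. For $\nu\in[0,1]^{N-2}$, put
$$\omega_{12}(m,\nu)=\sigma(m)^2\varphi(m,m,\nu)\,\mathbb I[\nu_k<m\text{ for all }k].$$
Define $\omega_{ij}$ in the same way for the other pairs, and let $A=\sum_{i<j}\int\omega_{ij}$. We assume $A>0$. This is Lai's constant [7], for which the optimal regret is $(A+o(1))\log^2T$. For the uniform prior, $A=\frac{N-1}{2(N+1)}$.

**Evaluation without a prior.** A policy is *consistent* if $Reg_\mu(T)=o(T^\alpha)$ for all $\mu$ and all $\alpha>0$. A *tie* is a vector $\mu^\circ$ whose maximum lies in $(0,1)$ and is attained by exactly two arms. Let $LR(\mu)=\sum_{i:\Delta_i>0}\Delta_i/KL(\mu_i,\max_j\mu_j)$. The regret ratio and compensation ratio at a tie are
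$$\rho=\limsup_{\mu\to\mu^\circ}\limsup_{T\to\infty}\frac{Reg_\mu(T)}{LR(\mu)\log T},\qquad 
\kappa=\limsup_{\mu\to\mu^\circ}\limsup_{T\to\infty}\frac{Com_\mu(T)}{LR(\mu)\log T},$$
where $\mu$ ranges over instances with a unique best arm.

**The curve.** Let $Z$ be standard normal, and let $F_d$ be the chi-square distribution function with $d$ degrees of freedom. Note that $F_3'(u)=uF_1'(u)$. For $s>0$ define
$$r(s)=\tfrac12+\tfrac12\mathbb E\max\{1,Z^2/s\}=\tfrac12\Big(1+F_1(s)+\frac{1-F_3(s)}s\Big),$$
$$c(s)=\tfrac12+\tfrac12\mathbb E(1-Z^2/s)^+=\tfrac12\Big(1+F_1(s)-\frac{F_3(s)}s\Big).$$
As $s$ increases, $r$ decreases from $\infty$ to $1$ and $c$ increases from $1/2$ to $1$. Define $f$ by $f(r(s))=c(s)$, with $f(1)=1$ and $f(\infty)=1/2$.

For $w\in[0,1]$, let $V(w)=\frac12\big(1+F_1(F_3^{-1}(w))\big)$. Then $V(0)=1/2$, $V(1)=1$, and
$$w\,r(s)+(1-w)\,c(s)=V(w)\qquad\text{when }w=F_3(s).\tag{1}$$

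The main text gives proof sketches. Complete proofs are in the supplementary material.

## 3 Compensation lower bound

**Theorem 1.** *Let $H\le T$ and $H\to\infty$. If a policy has $Reg(T)\le T/H$, then for every $w\in[0,1]$,*
$$w\,Reg(T)+(1-w)\,Com(T)\ge(V(w)-o(1))\,A\log^2H .$$

**Proof Sketch:** We treat each count $n$ separately. The second-best arm must be pulled at count $n$ whenever its gap is below about $\sigma\sqrt{2\log(H/n)/n}$. That pull can be bought at a discount only while the competing arm has far fewer samples. Hence at most one of the two best arms gets a discount.

After averaging over the common level of the two means, the suitably scaled difference of their ratings is approximately a Brownian motion under every policy. A reflection inequality bounds the saving by a function of its absolute value. Tanaka's formula then bounds the saving of every stopping rule by a fraction $1-V(w)$ of the full price. $\Box$

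**Theorem 2.** *Every consistent policy satisfies $\rho\ge1$ and $\kappa\ge f(\rho)$ at every tie.*

**Proof Sketch:** We apply the same bound to counts of order $\log T$ and average over a wide range of small, fixed gaps. $\Box$

## 4 Compensation upper bound

Our algorithm has parameters $H\in[2,T]$, $\beta>1$ and $s>0$. Put
$$\ell(n)=\beta\log_+(H/n),\qquad b(n)=\frac2s\,n\,\ell(n).$$

> **Algorithm 1: Deferred payment for KCMAB.**
>
> Pull each arm once. In each later slot, breaking ties uniformly at random:
>
> 1. Let the *leader* $i$ be an arm with the highest rating.
> 2. Call arm $k$ a *contender* if $N_k\,KL(\hat\mu_k,\hat\mu_i)\le\ell(N_k)$. The leader is always a contender.
> 3. Let $j$ be a contender with the smallest count.
> 4. If $N_i<b(N_j)$, pull $i$. Otherwise pull $j$, with compensation $\hat\mu_i-\hat\mu_j$.

The parameter $H$ sets the amount of exploration, and $s$ selects a point on the curve.

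**Theorem 3.** *Fix $\beta$ and $s$. In (a) and (b), order the arms so that $\mu_1\ge\mu_2\ge\cdots\ge\mu_N$. There is a constant $C=C(N,\beta,s)$ for which Algorithm 1 satisfies the following.*

*(a) On every instance,*
$$Com_\mu(T)\le C\sum_{j\ge2}\frac{1+\log_+(H\Delta_j^2)}{\max\{\Delta_j,H^{-1/2}\}},\qquad 
Reg_\mu(T)\le C\sum_{j\ge2}\frac{T/H+\log_+(H\Delta_j^2)}{\max\{\Delta_j,H^{-1/2}\}}.$$

*(b) Let $\mu$ converge to a tie with maximum $m$. Write $\Delta=\Delta_2$, and suppose $H\Delta^2\to\infty$. With $n_0=2\sigma(m)^2\log(H\Delta^2)/\Delta^2$,*
$$Com_\mu(T)\le(\beta c(s)+o(1))\Delta n_0,\qquad Reg_\mu(T)\le(\beta r(s)+o(1))\Delta n_0+\frac{CT}{H\Delta}.$$

*(c) For every prior as in Section 2, as $H\to\infty$,*
$$Com(T)\le(\beta c(s)+o(1))A\log^2H,\qquad Reg(T)\le(\beta r(s)+o(1))A\log^2H+O\Big(\frac{T\log H}H\Big).$$

**Proof Sketch:** Take $\beta$ close to $1$. Rejecting arm 2 requires about $n_0$ pulls. Line 4 makes one of the two best arms heavily sampled long before they can be told apart, so each has this role with probability about $1/2$.

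If it is arm 1, the controller pays for $n_0$ pulls of arm 2. If it is arm 2, that arm receives free pulls until the rating of arm 1 rises above $\mu_2$ for good. This happens at a count distributed as $\sigma^2Z^2/\Delta^2$, when arm 2 has about $n_0Z^2/s$ pulls. In the end arm 2 has about $n_0\max\{1,Z^2/s\}$ pulls, of which about $n_0(1-Z^2/s)^+$ are paid. $\Box$

## 5 The trade-off

Let $Com^*(T,R)$ be the infimum of $Com(T)$ over policies with $Reg(T)\le R$.

**Theorem 4.** *(a) If $R=o(T)$ and $R/(A\log^2T)\to\rho_0\in(1,\infty]$, then*
$$Com^*(T,R)=(f(\rho_0)+o(1))\,A\log^2(T/R).$$

*(b) Let $\rho_0>1$. If $\kappa_0>f(\rho_0)$, a single consistent policy has $\rho\le\rho_0$ and $\kappa\le\kappa_0$ at every tie. If $\kappa_0<f(\rho_0)$, no consistent policy achieves this at any tie.*

The following values are computed from the formulas in Section 2.

| $s$ | $\infty$ | $4$ | $2.366$ | $1$ | $0.25$ | $0$ |
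|---|---|---|---|---|---|---|
| Regret factor $r(s)$ | 1 | 1.010 | 1.044 | 1.242 | 2.630 | $\infty$ |
| Compensation factor $c(s)$ | 1 | 0.885 | 0.832 | 0.742 | 0.630 | 0.5 |

Theorem 4 also covers the two practical objectives mentioned in [15]: a limited budget, and reward net of compensation.

**Corollary 1.** *(a) Suppose the expected compensation may not exceed $B$, where $B\to\infty$ and $B/(A\log^2T)\to b_0$.*

- *If $b_0<1/2$, the least regret is $T\exp\big(-(1+o(1))\sqrt{2B/A}\big)$.*
- *If $1/2<b_0<1$, the least regret is $(f^{-1}(b_0)+o(1))A\log^2T$.*

*(b) The least value of $Reg(T)+Com(T)$ is $(2V(\frac12)+o(1))A\log^2T$, where $2V(\frac12)\approx1.876$. Every policy with regret $(1+o(1))A\log^2T$ has $Reg(T)+Com(T)\ge(2-o(1))A\log^2T$.*

## 6 Conclusion

On hard instances, the controller can obtain up to half of the necessary exploration for free by timing its pulls, and the curve $f$ gives the exact cost of doing so in regret. The results are first-order asymptotics for Bernoulli rewards, a fixed number of arms, a known horizon and budgets in expectation. We have not determined the frontier for an unknown horizon, or for a budget that must hold on every sample path.

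# Supplementary Material

Each lemma is proved at the end of its section. We use two standard facts.

**Fact 1** (maximal Chernoff bound). *For $z\le\mu_i$ and $k\ge1$,*
$$\Pr[\exists n\ge k:\hat\mu_{i,n}\le z]\le e^{-k\,KL(z,\mu_i)}\le e^{-2k(\mu_i-z)^2}.$$
*The same holds for upward deviations.*

**Fact 2** ([8], Theorem 2). *Suppose $\mu^*=\max_j\mu_j<1$. For a consistent policy, a sub-optimal arm $i$ and $\eta>0$,*
$$\Pr\big[N_i(T)\le(1-\eta)\log T/KL(\mu_i,\mu^*)\big]\to0.$$

The change of measure that proves Fact 2 is applied to each $T$ separately, so it allows the policy to depend on $T$.

## A Proof of Theorem 1

Fix $w\in[0,1]$. The *cost* of a pull is $w$ times its gap plus $1-w$ times its compensation. Fix a truncation level $a\ge1$, write $[y]=\min\{1,y^+\}$, and define
$$q(\theta)=\theta\big(\mathbb I[0<\theta<1]-w\,\mathbb I[0<\theta<a]\big),\qquad K(x,u)=\int q(\theta)e^{-\theta x-\theta^2u/2}d\theta,$$
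$$g_a=\frac12\int_0^\infty\big(F_3(u)-wF_3(a^2u)\big)^+\frac{du}{u^2}.$$
The function $K$ is bounded and Lipschitz on $[0,\infty)^2$.

**Lemma 1.** *(i) For $x\in\mathbb R$ and $u>0$,*
$$\int\Big(q(\theta)-(1-w)[x/u]\,\mathbb I[|\theta|<1]\Big)e^{\theta x-\theta^2u/2}d\theta\le K(|x|,u).$$

*(ii) If $W$ is a standard Brownian motion in some filtration and $\tau$ is a stopping time, then $\mathbb E[K(|W_\tau|,\tau);\tau<\infty]\le g_a$.*

*(iii) $g_a\to1-V(w)$ as $a\to\infty$.*

Next we isolate the pulls at one count. Fix the means $\nu$ of arms $3,\dots,N$, a count $n$ and a scale $\epsilon>0$. For $m\in(0,1)$ put $h=\sigma(m)\epsilon$. For $i\in\{1,2\}$, let $P^i_\theta$ be the law under which arm $i$ has mean $m$ and arm $3-i$ has mean $m+\theta h$.

Let $B_i$ be the event that arm $i$ is pulled at count $n$. On $B_i$, let $y_i=(\hat\mu_{3-i}-\hat\mu_i)/h$, evaluated just before that pull. Define
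$$\Psi(m)=\sum_{i=1}^2\int_{-1}^a\mathbb E^i_\theta\Big[w\theta^++(1-w)[y_i]\,\mathbb I[|\theta|<1];\,B_i\Big]d\theta,\qquad 
\Gamma(m)=\sum_{i=1}^2\int_0^1P^i_\theta(B_i^c)\,d\theta.$$
Set both to zero if $[m-ah,m+ah]\not\subset(0,1)$. The cost of the pull is at least $h$ times the quantity inside the expectation. The term $\Gamma$ measures how often the pull is omitted. Both $\Psi$ and $\Gamma$ are bounded in terms of $a$.

**Lemma 2.** *Let $\omega\ge0$ be bounded and almost everywhere continuous on $[0,1]$. Along any sequence of policies, horizons and pairs $(n,\epsilon)$ with $\epsilon\to0$ and $n\epsilon^2\to\infty$,*
$$\liminf\int\omega\,(\Psi+\Gamma)\,dm\ge(1-g_a)\int\omega\,dm.$$

Fix $\eta\in(0,1/2)$. For $H^\eta\le n\le H^{1-\eta}$, use the scale
$$\epsilon_n=(1-\eta)\sqrt{2\log(H/n)/n}.$$

**Lemma 3.** *If $Reg(T)\le T/H$, then $\int\omega_{12}\Gamma\,dm\,d\nu\to0$ along every sequence of such counts.*

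Consider the expected cost of pulling arms 1 and 2 at count $n$, integrated against $\varphi$ over the instances on which these are the two best arms. The map $(m,\theta)\mapsto(m,m+\theta h)$ has Jacobian $h$, and $h^2=\sigma(m)^2\epsilon_n^2$. By continuity of $\varphi$ and bounded convergence, this cost is at least
$$\epsilon_n^2\Big(\int\omega_{12}\Psi\,dm\,d\nu-o(1)\Big)\ge\epsilon_n^2\Big((1-g_a)\int\omega_{12}-o(1)\Big).$$
The inequality uses Lemma 2 for each $\nu$, Fatou's lemma and Lemma 3. It holds along every sequence of counts in the range, so it is uniform in $n$.

We may sum over pairs of arms and over $n$, since no pull on any instance is counted twice. Moreover,
$$\sum_{H^\eta\le n\le H^{1-\eta}}\epsilon_n^2=(1+o(1))(1-\eta)^2(1-2\eta)\log^2H.$$
Letting $\eta\to0$ and $a\to\infty$ proves the theorem. $\Box$

### A.1 Proof of Lemma 1

(i) For $x\le0$ there is equality. For $x>0$, use $q(\theta)\le(1-w)\theta\,\mathbb I[0<\theta<1]$ to get
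$$\int q(\theta)(e^{\theta x}-e^{-\theta x})e^{-\theta^2u/2}d\theta\le(1-w)\int_{-1}^1\theta e^{\theta x-\theta^2u/2}d\theta.$$
It remains to show that $\int_{-1}^1(\theta-[x/u])e^{\theta x-\theta^2u/2}d\theta\le0$. This is clear if $x\ge u$. Otherwise the integral equals $-u^{-1}e^{-u/2}(e^x-e^{-x})$.

(ii) We have $\partial_uK+\frac12\partial_x^2K=0$ and
$$\psi(u):=-\partial_xK(0,u)=\int\theta q(\theta)e^{-\theta^2u/2}d\theta=\sqrt{\pi/2}\,u^{-3/2}\big(F_3(u)-wF_3(a^2u)\big).$$
Let $\mathcal L$ be the local time of $W$ at zero, so that $d\,\mathbb E\mathcal L_u=du/\sqrt{2\pi u}$. By the Itô–Tanaka formula, $K(|W_u|,u)+\int_0^u\psi\,d\mathcal L$ is a local martingale. It is dominated by the integrable variable $\sup|K|+\int_0^\infty|\psi|\,d\mathcal L$. Also, $K(x,u)\to0$ as $u\to\infty$, uniformly in $x\ge0$. Hence, on $\{\tau<\infty\}$,
$$K(|W_\tau|,\tau)=\mathbb E\Big[\int_\tau^\infty\psi\,d\mathcal L\,\Big|\,\mathcal F_\tau\Big].$$
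The expectation in (ii) is therefore at most $\mathbb E\int_0^\infty\psi^+d\mathcal L=g_a$.

(iii) Let $s=F_3^{-1}(w)$. Dominated convergence and integration by parts give
$$g_a\to\frac12\int_s^\infty\frac{F_3(u)-w}{u^2}du=\frac12\int_s^\infty\frac{F_3'(u)}udu=\frac{1-F_1(s)}2.\qquad\Box$$

### A.2 Proof of Lemma 2

Fix $M>0$. Let $E_i\subseteq B_i$ be the event that arm $3-i$ has count at most $M/\epsilon^2$ when arm $i$ is pulled at count $n$. Eventually $n>M/\epsilon^2$, and then $E_1$ and $E_2$ are disjoint. Put $E=E_1\cup E_2$. In Steps 1 and 2, $m$ is fixed and $\sigma=\sigma(m)$.

**Step 1: outside $E_i$ there is almost no discount.** Since $n\epsilon^2\to\infty$, we have $\mathbb E^i_\theta|\hat\mu_{i,n}-m|=o(h)$. Doob's $L^2$ inequality for the reversed martingale $(\hat\mu_{3-i,k})_k$ then gives
$$\mathbb E^i_\theta\big[|y_i-\theta|;B_i\setminus E_i\big]\le2/\sqrt M+o(1).$$
For $0<\theta<1$ we have $w\theta+(1-w)[y_i]\ge\theta-|y_i-\theta|$. On $B_i^c$, the integrand of $\Gamma$ is $1\ge\theta$. Since $2\int_0^1\theta\,d\theta=1$, we obtain
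$$\Psi+\Gamma\ge1-\frac4{\sqrt M}-o(1)-\sum_{i=1}^2\int\mathbb E^i_\theta\Big[q(\theta)-(1-w)[y_i]\,\mathbb I[|\theta|<1];E_i\Big]d\theta.\tag{2}$$

**Step 2: change of measure.** Write $P_0=P^1_0=P^2_0$. On $E_i$, let $k$ be the count of arm $3-i$ at the pull in question, and put
$$x=\epsilon k(\hat\mu_{3-i,k}-m)/\sigma,\qquad u=\epsilon^2k\le M.$$
The likelihood ratio of $P^i_\theta$ to $P_0$ at that time involves only these $k$ rewards. By Taylor expansion, its logarithm is
$$(1+O(\epsilon))\theta x-(1+O(\epsilon))\theta^2u/2,$$
uniformly for $|\theta|\le a$. By Hoeffding's maximal inequality, every exponential moment of $\max_{k\le M/\epsilon^2}|x|$ under $P_0$ stays bounded. So we may replace the likelihood ratio by $e^{\theta x-\theta^2u/2}$, with error $o(1)$.

Since $y_i=x/u-(\hat\mu_{i,n}-m)/h$, we may also replace $[y_i]$ by $[x/u]$. Lemma 1(i) now turns (2) into
$$\Psi(m)+\Gamma(m)\ge1-4/\sqrt M-\mathbb E_0[K(|x|,u);E]-o(1).$$
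All terms are bounded, so this inequality can be integrated over $m$.

Let $Q$ be the law obtained by drawing $m$ uniformly from $[0,1]$ and then running $P_0$. Since $M$ is arbitrary, it suffices to prove
$$\mathbb E_Q[\omega(m)K(|x|,u);E]\le g_a\int\omega\,dm+o(1).\tag{3}$$

**Step 3: a martingale under every policy.** Put the policy's random seed and the rewards of arms $3,\dots,N$ into the initial $\sigma$-field. Index time by the number $l$ of pulls of arms 1 and 2, and continue by alternating these arms after the horizon. Let $n_i=N_i+1$, and let $S_i$ be the total reward of arm $i$ plus $1/2$. Define
$$p=\frac{S_1+S_2}{l+2},\qquad X=S_2-n_2p=-(S_1-n_1p),\qquad I=\frac{n_1n_2}{l+2}.$$
By Laplace's rule of succession, the next reward $\xi$ from either arm has conditional mean $p$ under $Q$. If arm $i$ is pulled, direct calculation gives
$$X_{l+1}-X_l=(-1)^i(\xi-p_l)\frac{n_{3-i}}{l+3},\qquad I_{l+1}-I_l=\frac{n_{3-i}^2}{(l+2)(l+3)}.$$
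Thus $X$ is a martingale with $X_0=0$, and its increments have conditional variance
$$v_l=p_l(1-p_l)\frac{l+2}{l+3}(I_{l+1}-I_l).\tag{4}$$

Given $m$, the pooled rewards are i.i.d., so $\sup_{l\ge j}|p_l-m|=O_P(j^{-1/2})$. On $E$, let $\tau\ge n$ be the value of $l$ just before the pull in question. Then $\epsilon(k+1)|p_\tau-m|=O_P(1/(\epsilon\sqrt n))=o_P(1)$. Also $k/n\to0$. Therefore, on $E$,
$$\epsilon|X_\tau|/\sigma(m)=|x|+o_P(1),\qquad\epsilon^2I_\tau=u+o(1).\tag{5}$$

**Step 4: embedding.** We realize $Q$ using a Brownian motion $W$. Given the past, $X_{l+1}$ has two possible values. Starting from $\zeta_0=0$, let $\zeta_{l+1}$ be the first time after $\zeta_l$ at which $W$ hits one of them, and read off the reward. Since $X$ is a martingale, this gives the correct law. We have $X_l=W(\zeta_l)$ and $m=\lim p_l$.

The exit time of Brownian motion from $(-d,d')$ has mean $dd'$ and second moment $dd'(d^2+3dd'+d'^2)/3$. Here $d+d'\le1$. So $\zeta_{l+1}-\zeta_l$ has conditional mean $v_l$ and conditional variance at most $v_l\le I_{l+1}-I_l$. Apply Doob's inequality up to the first time that $I$ exceeds $M/\epsilon^2+1$. It shows that, uniformly up to this time,
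$$\zeta_l=\sum_{j<l}v_j+O_P(1/\epsilon).\tag{6}$$

Let $l_0=\lceil\epsilon^{-1/2}\rceil<n$ and $\bar\sigma=\sigma(p_{l_0})$. Conditionally on the past at $\zeta_{l_0}$, the process
$$\widetilde W_t=\frac\epsilon{\bar\sigma}\Big(W(\zeta_{l_0}+t\bar\sigma^2/\epsilon^2)-W(\zeta_{l_0})\Big)$$
is a standard Brownian motion. Define a stopping time $\tilde\tau$ as $\epsilon^2(\zeta_\tau-\zeta_{l_0})/\bar\sigma^2$ on $E$, and as $\infty$ otherwise.

We have $|X_{l_0}|\le l_0$ and $I_{l_0}\le l_0+1$. Hence (4)–(6) give $(|\widetilde W_{\tilde\tau}|,\tilde\tau)=(|x|,u)+o_P(1)$ on $E$. Also $\omega(p_{l_0})-\omega(m)\to0$ in probability. The left side of (3) is therefore
$$\mathbb E_Q\big[\omega(p_{l_0})K(|\widetilde W_{\tilde\tau}|,\tilde\tau);\tilde\tau<\infty\big]+o(1).$$
Conditioning at $\zeta_{l_0}$ and applying Lemma 1(ii) proves (3). $\Box$

### A.3 Proof of Lemma 3

This is the change of measure of [7, 8]. By symmetry and bounded convergence, it suffices to fix $\theta\in(0,1)$ and a compact set $\mathcal K\subset\{\omega_{12}>0\}$, and to show that $\int_{\mathcal K}P^1_\theta(B_1^c)\,dm\,d\nu\to0$.

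For $z\in[\eta/2,\eta]$, let $\mu'=(m+(\theta+z)h,\ m+\theta h,\ \nu)$. The event $B_1^c$ depends on arm 1 only through its first $n$ rewards. Under $P^1_\theta$, their log-likelihood ratio against $\mu'$ has variance $O(\log(H/n))$ and mean
$$n\,KL(m,\mu_1')\le(1+o(1))(1+\eta)^2n\epsilon_n^2/2=(1+o(1))(1-\eta^2)^2\log(H/n).$$
Chebyshev's inequality gives, uniformly on $\mathcal K$ and in $z$,
$$P^1_\theta(B_1^c)\le o(1)+(H/n)^{1-\eta^2}P_{\mu'}(B_1^c).\tag{7}$$

Under $\mu'$, every arm other than arm 1 has gap at least $\eta h/2$. Thus
$$Reg_{\mu'}(T)\ge(T-n)(\eta h/2)P_{\mu'}(B_1^c).$$
For large $H$, the map $(m,\nu,z)\mapsto\mu'$ is injective with absolute Jacobian at least $h/2$, and $\varphi(\mu')$ is bounded away from zero. Since $Reg(T)\le T/H$ and $n=o(T)$,
$$\int_{\mathcal K}\int_{\eta/2}^\eta P_{\mu'}(B_1^c)\,dz\,dm\,d\nu=O\Big(\frac1{H\epsilon_n^2}\Big)=O(n/H).$$
Integrating (7) finishes the proof, because $H/n\to\infty$. $\Box$

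## B Proof of Theorem 2

Fact 2 gives $\rho\ge1$. Fix $w\in[0,1)$ and put $v=w\rho+(1-w)\kappa$, with $v=\kappa$ when $w=0$. We show that $v\ge V(w)$. We may assume that $v<\infty$ and $\mu^\circ=(m^\circ,m^\circ,\nu)$.

Fix $\eta\in(0,1)$ and $a\ge1$. Near $\mu^\circ$ we have $LR(\mu)\sim2\sigma(\mu_1)^2/|\mu_1-\mu_2|$. So, in a neighborhood of $\mu^\circ$,
$$\limsup_{T\to\infty}\frac{w\,Reg_\mu(T)+(1-w)Com_\mu(T)}{\log T}\le(v+\eta)\frac{2\sigma(\mu_1)^2}{|\mu_1-\mu_2|}.\tag{8}$$

Take a sufficiently short interval $J$ around $m^\circ$. Let $\omega(m)=\sigma(m)^2\mathbb I[m\in J]$ and $\Omega=\int\omega$. For small $\delta>0$, use the counts $n$ for which
$$\epsilon_n:=(1-\eta)\sqrt{2\log T/n}\in[\delta^2,\delta].$$
As $T\to\infty$, these satisfy $\sum_n\epsilon_n^2\sim4(1-\eta)^2\log(1/\delta)\log T$.

For $m\in J$ and $0<\theta<1$, we have $n\,KL(m,m+\theta h)\le(1-\eta)\log T$ if $\delta$ is small. So $P^i_\theta(B_i^c)$ is at most the probability in Fact 2. That probability tends to zero on each instance, and the Jacobian $h$ is bounded below for fixed $\delta$. Hence $\int\omega\Gamma\to0$, uniformly in $n$. By Lemma 2, for small $\delta$ and then large $T$, all these counts satisfy
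$$\int\omega\Psi\,dm\ge(1-g_a-\eta)\Omega.$$

Removing the range $|\theta|<\eta$ lowers $\Psi$ by at most $4\eta$. The remaining instances lie in a set $\mathcal D$ on which $\mu_1$ is within $a\delta$ of $J$ and
$$\eta\delta^2\min_J\sigma\le|\mu_1-\mu_2|\le a\delta.$$
The expected cost of the pulls at our counts, integrated over $(\mu_1,\mu_2)\in\mathcal D$, is therefore at least $(1-g_a-5\eta)\Omega\sum_n\epsilon_n^2$.

On each instance this cost is $O_\delta(\log T)$, since each pull costs at most $1$. We can thus apply the reverse Fatou lemma and (8). The integral, divided by $\log T$, has limit superior at most
$$4(v+\eta)\big(\Omega+O(\delta)\big)\big(\log(1/\delta)+O(1)\big).$$
Let $\delta\to0$, then $\eta\to0$, and then $a\to\infty$. This gives $v\ge V(w)$.

If $\rho\le r(s)$, equation (1) now gives $\kappa\ge c(s)$. The case $w=0$ gives $\kappa\ge1/2$ for every $\rho$. Together these show that $\kappa\ge f(\rho)$. $\Box$

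## C Proof of Theorem 3

Constants $C$ depend only on $N,\beta,s$ and may change between occurrences. Line 4 of the algorithm has the following consequence.

**(P)** If a paid pull is made at count $n$, then $n<H$ and the leader has count at least $\max\{n,b(n)\}$.

Define
$$D_n=\max_i\sup_{k\ge n}|\hat\mu_{i,k}-\mu_i|,\qquad G(x)=\min\{n\ge1:D_n<x\}.$$
Fact 1 gives $\|D_n\|_2\le C/\sqrt n$, and $\|G(x)\|_2\le C/x^2$ for $0<x\le1$. Let $\lambda(x)$ be the last $k$ with $\hat\mu_{1,k}\le\mu_1-x$, or $0$ if there is none.

Let $\mathcal C(x)$ be the event that $n\,KL(\hat\mu_{1,n},\mu_1-x)\le\ell(n)$ for every $n$ with $\hat\mu_{1,n}\le\mu_1-x$. On this event, arm 1 is a contender whenever the leader's rating is at most $\mu_1-x$.

**Lemma 4.** $\Pr[\mathcal C(x)^c]\le C/(Hx^2)$.

**Lemma 5.** *Let $\Delta_j\ge H^{-1/2}$, $L_j=\log(H\Delta_j^2)$ and $0<\eta\le1/4$. Write $G=G(\eta\Delta_j)$ and $\lambda=\lambda((1-\eta)\Delta_j)$. On $\mathcal C(\eta\Delta_j)$, consider a pull of arm $j$ at a count $n\ge G$.*

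*(i) If $j$ is the leader, then $N_1<G$ and $n\le\frac{2\beta}s(\lambda L_j+\Delta_j^{-2})$.*

*(ii) Otherwise, $n\le\Delta_j^{-2}+\beta L_j/KL(\mu_j+\eta\Delta_j,\mu_1-\eta\Delta_j)$.*

**Part (a).** Suppose $\Delta_j\ge H^{-1/2}$, and put $\mathcal C_j=\mathcal C(\Delta_j/4)$. By Lemma 5 and Pinsker's inequality, on $\mathcal C_j$ we have
$$N_j(T)\le\bar N_j:=C(1+L_j)\big(G(\Delta_j/4)+\Delta_j^{-2}\big),\qquad\text{where }\|\bar N_j\|_2\le\frac{C(1+L_j)}{\Delta_j^2}.\tag{9}$$
By Lemma 4, the regret from arm $j$ is at most
$$\Delta_j\mathbb E[N_j(T);\mathcal C_j]+CT/(H\Delta_j).\tag{10}$$

By (P), a paid pull of any arm $j$ at count $n$ requires compensation at most $\Delta_j+2D_n$. If $j=1$, the leader is another arm with at least $n$ pulls, and we charge the payment to it. Let $Y_j\le\min\{N_j(T),H\}$ be the number of paid pulls of arm $j$. The total compensation is then at most
$$\sum_{j\ge2}\Big(\Delta_jY_j+4\sum_{n<H}D_n\mathbb I[N_j(T)\ge n]\Big).$$
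Lemma 4 and (9) give
$$\Pr[N_j(T)\ge n]^{1/2}\le\frac C{\sqrt H\Delta_j}+\min\Big\{1,\frac{\|\bar N_j\|_2}n\Big\}.$$
Apply Cauchy–Schwarz to each summand, and use $\Delta_jH\Pr[\mathcal C_j^c]\le C/\Delta_j$. The expected compensation charged to arm $j$ is at most
$$\Delta_j\mathbb E[Y_j;\mathcal C_j]+C\sqrt{1+L_j}/\Delta_j.\tag{11}$$

If $\Delta_j<H^{-1/2}$, the regret from arm $j$ is at most $T/\sqrt H$, and its expected charge is at most $C\sqrt H$. Together with (9)–(11), this proves (a).

**Part (b).** Write $L=L_2$ and $\sigma=\sigma(m)$. We abbreviate "with probability tending to one" as w.h.p. Apart from the last term of (10), each arm $j\ge3$ contributes $O(\log H)$. This is $o(\Delta n_0)$, because $\log H=L+2\log(1/\Delta)$. By (10) and (11), it suffices to prove
$$\limsup\frac{\mathbb E[N_2(T);\mathcal C_2]}{n_0}\le\beta r(s),\qquad\limsup\frac{\mathbb E[Y_2;\mathcal C_2]}{n_0}\le\beta c(s).\tag{12}$$
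By (9), the normalized variables are bounded in $L^2$. We may therefore ignore events of vanishing probability.

Fix $\eta\in(0,1/4]$ and put $G=G(\eta\Delta)=O_P(\Delta^{-2})$. The event $\mathcal C(\eta\Delta)$ holds w.h.p. Set
$$\gamma=\min\{L,1/\Delta\}^{1/4},\qquad k_0=\lceil\Delta^{-2}\gamma^{-2}\rceil,\qquad k_1=\lceil\Delta^{-2}\gamma^{-1}\rceil.$$
Then $k_0\to\infty$, $k_1/k_0\to\infty$ and $k_1\Delta^2\to0$.

Since $D_{k_0}\to0$ in probability, w.h.p. arms 1 and 2 have the highest ratings among arms with count at least $k_0$. So (P) gives the following w.h.p.

**(P′)** If arm $i\in\{1,2\}$ has a paid pull at a count $k\ge k_0$, then arm $3-i$ has count at least $\max\{k,b(k)\}$.

Let $i^*$ be the first of arms 1 and 2 to exceed $k_1$ pulls, or $0$ if neither does. Put
$$U_\pm=\Delta^2\lambda((1\pm\eta)\Delta)/(s\sigma^2).$$

**Lemma 6.** *(i) W.h.p., either $N_2(T)\le k_1$, or arm $i^*$ reaches count $G$ while the other of the two arms has count at most $k_1$.*

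*(ii) For each sign, $(i^*,U_\pm)$ converges in distribution to a pair of independent variables. The first is uniform on $\{1,2\}$, and the second is $Z^2/(s(1\pm\eta)^2)$.*

Put $\alpha=(1-2\eta)^{-2}$. The bounds in Lemma 5(i) and 5(ii) are $(\beta U_-+o(1))n_0$ and $(\beta\alpha+o(1))n_0$, respectively. The case $N_2(T)\le k_1=o(n_0)$ is negligible. Two cases remain.

*Case $i^*=1$.* Whenever arm 2 is pulled at a count above $\max\{G,k_1\}$, we have $N_1\ge G$. So Lemma 5(ii) applies to that pull, and
$$Y_2\le N_2(T)\le(\beta\alpha+o_P(1))n_0.$$

*Case $i^*=2$.* Lemma 5 gives
$$N_2(T)\le\big(\beta\max\{\alpha,U_-\}+o_P(1)\big)n_0.$$
Let $k^*=\lambda((1+\eta)\Delta)$. By Lemma 6(ii), $k^*>k_1$ w.h.p., $k^*=o_P(n_0)$, and $b(k^*)=(\beta U_++o_P(1))n_0$.

If arm 1 is pulled at count $k^*$, then $N_2\ge G$ at that time, and
$$\hat\mu_2>\mu_2-\eta\Delta\ge\hat\mu_{1,k^*}.$$
So this pull is paid, and (P′) shows that arm 2 already has count at least $b(k^*)$.

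Now consider a paid pull of arm 2 at a count $n>k^*$. By (P′), $N_1\ge n>k^*$, so it comes after the pull just considered. Thus $n\ge b(k^*)$. Since a paid pull is never a pull of the leader, Lemma 5(ii) yields
$$Y_2\le\big(\beta(\alpha-U_+)^++o_P(1)\big)n_0.$$

Take expectations using Lemma 6(ii), and let $\eta\to0$. The two bounds become $\frac\beta2(1+\mathbb E\max\{1,Z^2/s\})$ and $\frac\beta2(1+\mathbb E(1-Z^2/s)^+)$. This proves (12).

**Part (c).** Under $\varphi$, the gap $\Delta$ between the two best arms has a bounded density. By (a), instances with $\Delta<H^{-1/2}$ contribute $O(1)$ compensation and $O(T/H)$ regret.

On the other instances, subtract $CT/(H\Delta)$ from the regret, with $C$ large enough for both (a) and (b). The subtracted term integrates to $O(T\log H/H)$. Let $\Phi(\mu)$ be either the positive part of the remainder or the compensation.

Consider the region where arm 1 is best and arm 2 is second. Write $\mu=(m,m-\Delta,\nu)$ and $\Delta=H^{-z}$, with $0<z\le1/2$. Then $|d\Delta|=\Delta\log H\,dz$. By (a), $\Delta\Phi/\log H$ is bounded. For almost every fixed $(m,\nu,z)$, part (b) bounds its limit superior by $2\sigma(m)^2(1-2z)$ times $\beta r(s)$ or $\beta c(s)$, respectively.

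Since $\int_0^{1/2}2(1-2z)\,dz=1/2$, the reverse Fatou lemma bounds the contribution of this region by
$$\Big(\tfrac12\beta r(s)\int\omega_{12}+o(1)\Big)\log^2H\qquad\text{or}\qquad\Big(\tfrac12\beta c(s)\int\omega_{12}+o(1)\Big)\log^2H.$$
Summing over ordered pairs of arms proves (c). $\Box$

### C.1 Proof of Lemma 4

For $p\le\mu_1-x$,
$$KL(p,\mu_1)\ge KL(p,\mu_1-x)+KL(\mu_1-x,\mu_1)\ge KL(p,\mu_1-x)+2x^2.$$
Suppose $\mathcal C(x)$ fails at some $n\in[\beta^k,\beta^{k+1})$. Then $\hat\mu_{1,n}\le\mu_1$ and
$$KL(\hat\mu_{1,n},\mu_1)\ge\beta^{-k}\log_+(H/\beta^{k+1})+2x^2.$$
By Fact 1, this has probability at most $(\beta^{k+1}/H)e^{-2\beta^kx^2}$. The sum over $k\ge0$ is at most $C/(Hx^2)$. $\Box$

### C.2 Proof of Lemma 5

Since $n\ge G$, we have $\hat\mu_j<\mu_j+\eta\Delta_j<\mu_1-\eta\Delta_j$.

(i) If $j$ is the leader, then arm 1 is a contender, and its rating is below $\mu_1-(1-\eta)\Delta_j$. Hence $N_1\le\lambda<G\le n$. So $j$ is not a contender with the smallest count, and line 4 gives $n<b(k)$ for some $k\le\lambda$. Finally,
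$$k\log_+(H/k)\le kL_j+k\log_+\frac1{k\Delta_j^2}\le\lambda L_j+\Delta_j^{-2}.$$

(ii) Here $j$ is a contender with the smallest count. Suppose the leader's rating were at most $\mu_1-\eta\Delta_j$. Then arm 1 would be a contender, so $N_1\ge n\ge G$ and $\hat\mu_1>\mu_1-\eta\Delta_j$, a contradiction. The contender condition for $j$ therefore gives
$$n\,KL(\mu_j+\eta\Delta_j,\mu_1-\eta\Delta_j)\le\ell(n).$$
The claim follows, because $\ell(n)\le\beta L_j$ when $n\ge\Delta_j^{-2}$. $\Box$

### C.3 Proof of Lemma 6

By (9) and Lemma 4, $\sum_{j\ge2}N_j(T)=o_P(H)$. Since $T\ge H$ and $k_1=o(H)$, w.h.p. $N_1(T)>k_1$, and so $i^*\ne0$.

(i) Call $k\in[k_0,k_1]$ a *trap* for arm $i\in\{1,2\}$ if
$$\hat\mu_{i,k}<\hat\mu_{i,n}\ \text{ for all }n>k,\qquad\hat\mu_{i,k}<\hat\mu_{3-i,n}\ \text{ for all }n\ge k.$$

We first show that both arms have traps w.h.p. Fix $z>0$. Since $k_0\to\infty$ and $k_1/k_0\to\infty$, Donsker's theorem and the law of the iterated logarithm for Brownian motion show that w.h.p. some $k'\in[k_0,k_1]$ satisfies $\hat\mu_{i,k'}\le\mu_i-z/\sqrt{k'}$. Take the first such $k'$. Let $k$ be the last minimizer of $\hat\mu_{i,n}$ over $n\ge k'$, which exists by the strong law.

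By Fact 1, $k\le k_1$ except with probability $e^{-2z^2}$. The other arm's rewards are independent of $k'$. So, except with probability $e^{-z^2/2}$, its rating stays above $\mu_{3-i}-z/(2\sqrt{k'})$ from count $k'$ on. This level eventually exceeds $\hat\mu_{i,k}$, because $\Delta\sqrt{k_1}\to0$. Letting $z\to\infty$ proves that traps exist w.h.p.

Now suppose both arms have traps and both receive more than $k_1$ pulls. Let $i$ be the later of the two to reach count $k_0$. When arm $i$ is pulled at its trap $k$, arm $3-i$ has some count $k''\ge k_0$.

Suppose this pull is not paid. Then $\hat\mu_{3-i,k''}\le\hat\mu_{i,k}$, which forces $k''<k$. All later ratings of arm $i$ exceed $\hat\mu_{i,k}$, so the next pull of arm $3-i$ is paid.

In either case, one of the two arms has a paid pull at a count in $[k_0,k_1]$. By (P′), the other arm then has count at least
$$\frac2s\,k_0L\ge\frac2s\sqrt L\,\Delta^{-2}.$$
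This exceeds $\max\{G,k_1\}$ w.h.p. That arm is therefore $i^*$, and (i) follows.

(ii) The variable $i^*$ depends on the rewards of arms 1 and 2 only through the first $k_1$ of each. Swapping $\mu_1$ and $\mu_2$ changes the law of these rewards by $O(k_1\Delta^2)=o(1)$ in KL divergence. The algorithm is symmetric in the arms, so Pinsker's inequality gives $\Pr[i^*=1]-\Pr[i^*=2]\to0$. Both probabilities thus tend to $1/2$.

Rescale the centered reward sums of arm 1 by $\sigma^2/\Delta^2$ in time and by $\sigma^2/\Delta$ in space. They converge to a Brownian motion $W$. The first $k_1$ rewards contribute $o_P(1)$ on this scale, so the limit is independent of $i^*$. Fact 1 controls crossings at large times. Hence, for $z,t>0$ and $i\in\{1,2\}$,
$$\Pr\big[\Delta^2\lambda(z\Delta)/\sigma^2\ge t,\ i^*=i\big]\to\tfrac12\Pr[\exists u\ge t:W_u\le-zu]=\tfrac12\Pr[Z^2\ge z^2t].$$
The last equality follows from time inversion and the reflection principle. Taking $z=1\pm\eta$ finishes the proof. $\Box$
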